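# The total of the unobserved claims under random right-truncation: a sharp criterion and minimax rates for heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Poisson number of heavy-tailed claims is subject to independent random right-truncation, at levels having a known lower bound that some claims do not exceed. We ask whether the distribution of the total unobserved amount can be recovered from the observed claims. Let the claims have extreme value index $\gamma_1$ and second-order parameter $\tau_1<0$, and let the truncation tail be of order $x^{-1/\gamma_2}$. Consistent estimation for all such claim distributions is possible if and only if $|\tau_1|(2\gamma_1-1)\gamma_2>\gamma_1(1-\gamma_1)$, and one data-driven estimator works throughout this region. For any continuous truncation distribution with unbounded support, and claims in a Hall class with known second-order exponent, we also find the minimax rates for estimating this distribution, for predicting the number of unobserved claims and, when $\gamma_1<1$, for predicting their total.

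## 1. Introduction

Consider a portfolio that produces a Poisson number of claims, with unknown mean $\lambda$. The $i$th claim has size $\mathbf X_i>0$ and truncation level $\mathbf Y_i$. All these random variables are independent, with unknown continuous distribution functions (df's) $F$ and $G$. A pair is recorded only if $\mathbf X_i\le\mathbf Y_i$, and the recorded pairs are written $(X_i,Y_i)$, $1\le i\le n$. Put $\overline F:=1-F$ and $\overline G:=1-G$. We assume throughout that

$$G(1)=0,\qquad F(1)>0,\qquad \overline G(x)>0\ \text{ for all }x. \tag{1.1}$$

Thus the truncation levels have a known floor, taken as the monetary unit. Some condition of this kind is needed, because a pair whose level lies below the support of $F$ leaves no trace. If $G(1)>0$, our results apply to the part of the portfolio with $\mathbf Y_i\ge1$.

An insurer has to set money aside for the claims that it has not seen. Their total is

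$$R:=\sum_i\mathbf X_i\mathbf 1(\mathbf X_i>\mathbf Y_i).$$

The recorded and the missing pairs form independent Poisson processes, as in Norberg (1993). So the df $H$ of $R$ is also its conditional df given the data. It is compound Poisson, with jump measure

$$\nu(dx):=\lambda G(x)\,dF(x).$$

A reserve $Q$ computed from the data is sufficient with conditional probability $H(Q)$.

Herbst (1999) brought truncation methods into reserving, and this application is one of the motivations of Benchaira, Meraghni and Necir (2015). These authors take $\overline F$ and $\overline G$ regularly varying with indices $-1/\gamma_1$ and $-1/\gamma_2$. For $\gamma_1<\gamma_2$, they approximate the tail product-limit process by a Gaussian process and deduce an asymptotically normal estimator of $\gamma_1$. Other estimators of $\gamma_1$ or of extreme quantiles are due to Gardes and Stupfler (2015), Worms and Worms (2016) and Mancer, Necir and Benchaira (2021).

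These results do not determine $H$. Its spread may come from claims of order $\lambda^{\gamma_1}$, while the largest recorded claim is only of order $\lambda^{\gamma_1\gamma_2/(\gamma_1+\gamma_2)}$. Its location depends on claims of all sizes and must be found to within that spread. The root-$n$ theory of the product-limit estimator (Woodroofe, 1985; He and Yang, 1998; Stute and Wang, 2008) covers the mean of $R$ when $\int x^2dF/\overline G<\infty$, which fails for every $\gamma_1\ge1/2$. In actuarial work, prediction error is split into process and estimation error by means of variances or the bootstrap (Mack, 1993; England and Verrall, 2002). We know of no earlier result that says which of the two errors dominates for truncated heavy-tailed claims.

We settle this question. Under the second-order condition used by Benchaira et al., $H$ can be estimated consistently exactly when

$$|\tau_1|\,(2\gamma_1-1)\,\gamma_2>\gamma_1(1-\gamma_1). \tag{1.2}$$

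Outside this region, no rule attains even one prescribed conditional probability of sufficiency for all admissible $F$.

Several of our tools are borrowed. Joining an empirical body to a fitted Pareto tail is the method of Peng (2001) and Johansson (2003) for the mean of complete data. Estimating the index from a ratio of counts follows Carpentier and Kim (2015). One of our lower bounds uses the perturbation of Hall and Welsh (1984). Another uses the randomization device for individual lower bounds described in Györfi et al. (2002, Chapter 3).

Section 2 defines the estimator and states the criterion and the minimax rate. Section 3 treats the prediction of the missing amount and of the number of missing claims. Examples are given in Section 4 and proofs in Section 5. Five lemmas are collected in the Appendix.

## 2. Main results

Claims of size at most 1 are never truncated, so their levels form a sample from $G$. For $x\ge1$, let

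$$m(x):=\#\{i:X_i\le1,\ Y_i\ge x\},\qquad \widehat G(x):=\frac{m(1)-m(x)}{m(1)+1}.$$

A *threshold* is a number $t\in\{4,8,16,\dots\}$. Let $k_1(t)$ and $k_2(t)$ count the recorded pairs with $Y_i\ge t$ and with $X_i$ in $(t/4,t/2]$ and $(t/2,t]$ respectively. If $k_1>k_2>0$, put

$$\widehat\alpha_t:=\log_2\frac{k_1}{k_2},\qquad \widehat M_t:=\frac{k_2^2}{(k_1-k_2)(1-\widehat G(t))}.$$

Otherwise put $\widehat\alpha_t:=1$ and $\widehat M_t:=0$. These statistics estimate $\alpha:=1/\gamma_1$ and the expected number of all claims above $t$. We estimate $\nu$ by

$$\widehat\nu_t(dx):=\sum_{1<X_i\le t}\frac{\widehat G(X_i)}{1-\widehat G(X_i)}\,\delta_{X_i}(dx)+\mathbf 1(x>t)\,\widehat G(x)\,\widehat M_t\,\widehat\alpha_t\Big(\frac xt\Big)^{-\widehat\alpha_t}\frac{dx}x,$$

and $H$ by the compound Poisson df $\widehat H_t$ with jump measure $\widehat\nu_t$. The supremum norm is denoted by $\|\cdot\|$.

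Let $\widetilde t$ be the largest threshold such that

$$k_1(t)>k_2(t)\ge(\log n)^8\max(1,\widehat M_t)^{2(1-1/\widehat\alpha_t)_+}, \tag{2.1}$$

with $\widetilde t:=4$ if there is none. This rule raises the threshold for as long as the sampling error stays small relative to the spread of $R$. It needs no estimate of the bias.

With $\mathbb U(t):=F^{\leftarrow}(1-1/t)$, the usual second-order condition reads

$$\lim_{t\to\infty}\frac{\mathbb U(tx)/\mathbb U(t)-x^{\gamma_1}}{A(t)}=x^{\gamma_1}\frac{x^{\tau_1}-1}{\tau_1},\qquad x>0, \tag{2.2}$$

where $\gamma_1>0$, $\tau_1<0$, and $A(t)\to0$ is eventually of one sign. For $G$ we require only that $\overline G(x)\asymp x^{-1/\gamma_2}$ with $\gamma_2>0$, which follows from the analogue of (2.2).

**Theorem 2.1.** *Assume (1.1) and $\overline G(x)\asymp x^{-1/\gamma_2}$, and let $\lambda\to\infty$.*

*(i) If $F$ satisfies (2.2) and (1.2) holds, then $\|\widehat H_{\widetilde t}-H\|\to0$ in probability. Consequently $H(\widehat H_{\widetilde t}^{\leftarrow}(p))\to p$ in probability for every $0<p<1$.*

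*(ii) Suppose that (1.2) fails. Let $0<p<1$, and let $Q$ be any measurable function of the recorded sample, possibly depending on $G$, $\gamma_1$ and $\tau_1$. Then there is a df $F$, satisfying (1.1) and (2.2) with these parameters, for which $H(Q)$ does not tend to $p$ in probability. In particular, no estimator of $H$ is consistent for all such $F$.*

**Remark 2.1.** Condition (1.2) always holds for $\gamma_1\ge1$ and never holds for $\gamma_1\le1/2$. Heavy tails help because they widen $H$ relative to the error in its location. The condition $\gamma_1<\gamma_2$ is neither necessary nor sufficient for (1.2).

We now turn to rates, and drop every assumption on $G$ except (1.1). Fix $\beta>0$ and $B\ge4$. Let $\Theta_N$ be the set of pairs $(\lambda,F)$ with $N/2\le\lambda\le2N$, $F(1)\ge1/B$ and

$$|\overline F(x)-c_Fx^{-\alpha'}|\le Bx^{-\alpha'-\beta},\qquad x\ge1, \tag{2.3}$$

for some $c_F\in[1/B,B]$ and some $\alpha'$ with $|\alpha'-\alpha|\le1/\log N$. This is a Hall class, localized because the rate depends on $\alpha$. Let $t_N$ be the unique solution of

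$$N\overline G(t_N)=t_N^{\alpha+2\beta}. \tag{2.4}$$

Then $t_N\to\infty$ and $t_N\le N^{1/(\alpha+2\beta)}$. Define

$$d_N:=\begin{cases}1,&\gamma_1\le1/2,\\ N^{1-\gamma_1}\,t_N^{1-\alpha-\beta},&1/2<\gamma_1<1,\\ t_N^{-\beta}\log^2N,&\gamma_1=1,\\ t_N^{-\beta}\log N,&\gamma_1>1.\end{cases}$$

Finally, let $\widehat t$ be the largest threshold with $k_2(t)\ge t^{2\beta}$, or 4 if there is none.

**Theorem 2.2.** *For every $\gamma_1>0$ and every $G$ satisfying (1.1),*

$$\inf_{\widehat H}\ \sup_{\Theta_N}\ \mathbf E\|\widehat H-H\|\asymp\min(1,d_N),\qquad N\to\infty.$$

*The lower bound holds even if $G$ is known. The upper bound is attained by $\widehat H_{\widehat t}$, which uses $\beta$ but not $G$, $\gamma_1$, $B$ or $N$.*

The extrapolated part of $\widehat\nu_t$ is necessary. The next result applies to product-limit weights and to any other reweighting of the recorded claims. It is akin to the failure of the bootstrap for infinite-variance means (Athreya, 1987).

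**Proposition 2.1.** *Assume (1.1) and $\overline F(x)\sim c_Fx^{-1/\gamma_1}$ with $\gamma_1>1/2$. There is a $c>0$ such that, with probability tending to one as $\lambda\to\infty$, every compound Poisson df $\widehat H$ with jumps in $(0,\max_iX_i]$ satisfies $\|\widehat H-H\|\ge c$.*

## 3. Prediction of the missing amount and count

When $H$ cannot be estimated, one still wants to know how closely $R$ can be predicted. We treat the number of missing claims at the same time. For $s\in\{0,1\}$, put

$$R_s:=\sum_i\mathbf X_i^s\mathbf 1(\mathbf X_i>\mathbf Y_i),\qquad \widehat R_s:=\int x^s\,\widehat\nu_{\widehat t}(dx),$$

with $\widehat R_s:=0$ if the integral diverges. The fluctuations of $R_s$ have order

$$\omega_N:=\begin{cases}N^{1/2},&s\gamma_1<1/2,\\ (N\log N)^{1/2},&s\gamma_1=1/2,\\ N^{s\gamma_1},&s\gamma_1>1/2.\end{cases}$$

The estimation error will be measured by

$$\Delta_N:=\sigma_N+Nt_N^{s-\alpha-\beta},\qquad \sigma_N^2:=N\int_1^{t_N}\frac{x^{2s-\alpha-1}}{\overline G(x)}\,dx.$$

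**Theorem 3.1.** *Assume (1.1) and $s\gamma_1<1$, and let $\ell_N:=\omega_N+\Delta_N$. For every $\delta>0$ there is a $C$ such that, for all large $N$,*

$$\sup_{\Theta_N}\mathbf P(|\widehat R_s-R_s|>C\ell_N)\le\delta.$$

*There is also a $c>0$ such that, for all large $N$, every predictor $\widetilde R$, even one that uses $G$, satisfies*

$$\sup_{\Theta_N}\mathbf P(|\widetilde R-R_s|>c\ell_N)\ge1/5.$$

Substituting a power tail in (2.4) gives the following.

**Corollary 3.1.** *If moreover $\overline G(x)\asymp x^{-a}$ with $a=1/\gamma_2$, then*

$$\ell_N\asymp N^{r},\qquad r=\max\Big\{\frac12,\ s\gamma_1,\ \frac{a+\beta+s}{\alpha+a+2\beta}\Big\},$$

*except when $\alpha=a+2s$, in which case $\ell_N\asymp(N\log N)^{1/2}$.*

**Remark 3.1.** For the count, the rate in Corollary 3.1 is $N^{1/2}$ exactly when $\gamma_1<\gamma_2$, the condition of Benchaira et al. For the amount there are three regimes, separated by

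$$\gamma_*:=\frac{\gamma_2}{1+2\gamma_2}\qquad\text{and}\qquad\gamma^*:=\frac{1+\beta\gamma_2}{1+2\beta\gamma_2}.$$

For $\gamma_1<\gamma_*$, process and estimation error are both of order $N^{1/2}$. For $\gamma_*<\gamma_1<\gamma^*$, estimation error is larger by a power of $N$. For $\gamma^*<\gamma_1<1$, process error is the larger one. With $\beta=|\tau_1|/\gamma_1$, the inequality $\gamma_1>\gamma^*$ is (1.2).

## 4. Examples

The Burr claims simulated by Benchaira et al. have $\beta=4$ and $\tau_1=-4\gamma_1$. For $1/2<\gamma_1<1$, condition (1.2) then becomes $\gamma_2>(1-\gamma_1)/(8\gamma_1-4)$. This bound equals $9/8$, $1/2$ and $1/12$ for $\gamma_1=0.55$, $0.6$ and $0.8$. Table 1 lists some rates given by our theorems.

| $\gamma_1$ | $\gamma_2$ | spread $\omega_N$ of $R$ | prediction error $\ell_N$ | risk for $H$ |
|---|---|---|---|---|
| 0.2 | 1 | $N^{0.5}$ | $N^{0.5}$ | $1$ |
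| 0.4 | 1 | $N^{0.5}$ | $N^{0.522}$ | $1$ |
| 0.6 | 0.25 | $N^{0.6}$ | $N^{0.659}$ | $1$ |
| 0.6 | 1.4 | $N^{0.6}$ | $N^{0.6}$ | $N^{-0.050}$ |
| 0.8 | 0.25 | $N^{0.8}$ | $N^{0.8}$ | $N^{-0.121}$ |
| 0.8 | 7.2 | $N^{0.8}$ | $N^{0.8}$ | $N^{-0.253}$ |

*Table 1. Spread of $R$ and minimax rates for $\beta=4$ and $\overline G(x)\asymp x^{-1/\gamma_2}$, with rounded exponents.*

For exponential truncation, $\overline G(x)=e^{1-x}$, we have $t_N\sim\log N$. The minimax risk for $H$ then tends to zero exactly when $\gamma_1>1$ and $\beta>1$, or $\gamma_1=1$ and $\beta>2$. In these cases recorded claims of size $O(\log N)$ suffice to recover a distribution whose spread is $N^{\gamma_1}$.

## 5. Proofs

Positive constants $c,C$ may change from line to line and depend only on $\alpha,\beta,B,G$. Bounds are uniform on $\Theta_N$ for large $N$, and $s=1$ unless stated otherwise. Fix $y_0$ with $G(y_0)=1/2$ and put $b:=N^{\gamma_1}$. Note that $x^{\alpha'}\asymp x^\alpha$ for $1\le x\le b$.

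For a threshold $t$, set $M:=\lambda c_Ft^{-\alpha'}$, $\kappa(t):=\mathbf Ek_2(t)$ and

$$\varepsilon(t):=\big(N\overline G(t)t^{-\alpha}\big)^{-1/2}+t^{-\beta},$$

$$\xi_t:=|\widehat\alpha_t-\alpha'|+|\widehat M_t/M-1|+\|\widehat G-G\|+t^{-\beta},$$

$$\rho_t(dx):=\mathbf 1(x>t)\,G(x)M\alpha'(x/t)^{-\alpha'}\,dx/x.$$

By (2.3), $\kappa(t)\asymp N\overline G(t)t^{-\alpha'}$ for large $t$. Finally, $F_0$ denotes the df with $F_0(x)=x/2$ on $[0,1]$ and $\overline F_0(x)=x^{-\alpha}/2$ for $x\ge1$.

### 5.1. A bound for a fixed threshold

Let $L(t)$ equal $(b/t)^{\alpha-1}$, $\log^2(b/t)$ or $\log(b/t)$ according as $\alpha>1$, $\alpha=1$ or $\alpha<1$. We show that, for $\alpha<2$ and thresholds $t\le b/2$,

$$\mathbf E\|\widehat H_t-H\|\le C\varepsilon(t)L(t). \tag{5.1}$$

In all three cases $L(t)\ge c\log(b/t)\ge c$. We may therefore assume that $\varepsilon(t)$ is small, so that $t\ge y_0$ and $\eta:=B^2t^{-\beta}\le1/2$.

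*Step 1: reduction to a smooth tail.* Let $\nu_\pm$ equal $\nu$ on $(1,t]$ and $(1\pm\eta)\rho_t$ on $(t,\infty)$. Let $H_\pm$ be the corresponding compound Poisson df's. By Lemma 6.3 (ii),

$$\nu_-(x,\infty)\le\nu(x,\infty)\le\nu_+(x,\infty)\quad\text{for all }x.$$

Generate the jumps of the three sums by applying the inverse tail functions to one unit Poisson process. This shows that $H_+\le H\le H_-$, so it suffices to bound $\|\widehat H_t-H_\pm\|$.

Let $e^{\widehat\psi}$ and $e^{\psi_\pm}$ be the characteristic functions, where $\widehat\psi(u)=\int(e^{iux}-1)\widehat\nu_t(dx)$ and likewise for $\psi_\pm$. Esseen's smoothing and concentration inequalities (Petrov, 1975, Chapter V, Theorem 1, and Chapter III, Lemma 3) hold for arbitrary df's and together give

$$\|\widehat H_t-H_\pm\|\le C\int_{|u|\le1/t}\big|e^{\widehat\psi(u)}-e^{\psi_\pm(u)}\big|\frac{du}{|u|}+Ct\int_{|u|\le1/t}\big|e^{\psi_\pm(u)}\big|\,du. \tag{5.2}$$

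*Step 2: decay of the characteristic functions.* Let $\mathcal A:=\{\xi_t\log(b/t)\le c_0\}$, with $c_0$ so small that $\xi_t\le\alpha/8$ on $\mathcal A$. By Lemma 6.3 (i),

$$\mathbf P(\mathcal A^c)\le C\varepsilon(t)\log(b/t)\le C\varepsilon(t)L(t).$$

Write $v:=b|u|$. For $1/b\le|u|\le1/t$, integrate $1-\cos ux$ over $1/|u|<x\le2/|u|$ only. This gives $-\operatorname{Re}\psi_\pm(u)\ge cv^\alpha$ and, on $\mathcal A$,

$$-\operatorname{Re}\widehat\psi(u)\ge c\widehat M_t(t|u|)^{\widehat\alpha_t}\ge cv^\alpha.$$

Hence, on $\mathcal A$ and for all $|u|\le1/t$,

$$\big|e^{\widehat\psi(u)}-e^{\psi_\pm(u)}\big|\le Ce^{-cv^\alpha}|\widehat\psi(u)-\psi_\pm(u)|. \tag{5.3}$$

The last term of (5.2) is at most $Ct/b=C(Nt^{-\alpha})^{-1/\alpha}$. Since $\alpha<2$, this is at most $C\varepsilon(t)$.

*Step 3: the exponents.* Apply Lemma 6.2 with $\varphi(x)=e^{iux}-1$. The contribution of $(1,t]$ to $\widehat\psi-\psi_\pm$ has expected modulus at most

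$$C|u|\big(Nt^{2-\alpha}/\overline G(t)\big)^{1/2}\le Cv\,\varepsilon(t)(b/t)^{\alpha-1}\le Cv\,\varepsilon(t)L(t).$$

On $(t,\infty)$, bound $|e^{iux}-1|$ by $vx/b$ for $x\le b$, and by $2(vx/b)^{\alpha/2}$ for $x>b$. By Lemma 6.3 (iii), the contribution of this range is, on $\mathcal A$, at most

$$C\xi_t\Big\{v\frac Nb\int_t^bx^{-\alpha}\log\frac{ex}t\,dx+v^{\alpha/2}\int_1^\infty y^{-1-\alpha/4}\log\frac{eby}t\,dy\Big\}\le C\xi_t(v+v^{\alpha/2})L(t).$$

Now $\mathbf E\xi_t\mathbf 1_{\mathcal A}\le C\varepsilon(t)$ and $\int_0^\infty(v+v^{\alpha/2})e^{-cv^\alpha}dv/v<\infty$. Inserting these bounds in (5.2) and (5.3) proves (5.1).

### 5.2. Proof of Theorem 2.1

Put $a:=1/\gamma_2$. Condition (2.2) is equivalent to the second-order condition on $\overline F$ with parameter $\tau_1/\gamma_1$. It implies (2.3) with $\alpha'=\alpha$, for every $\beta<|\tau_1|/\gamma_1$ and some $B$ (de Haan and Ferreira, 2006, Theorems 2.3.9 and B.2.2).

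*Part (i).* Take $N=\lambda$. By (1.2) we have $\alpha<2$, and we can choose $\beta<|\tau_1|/\gamma_1$ such that

$$\beta>(a+2\beta)(1-\gamma_1)_+. \tag{5.4}$$

Here $\kappa(t)\asymp Nt^{-\alpha-a}$, and $\log n/\log N\to1$ in probability.

Let $\mathcal U$ be the set of thresholds $t\ge t_N$ with $\kappa(t)\ge\frac12\log^8N$. It has $O(\log N)$ elements, all below $b/2$. By Chebyshev's inequality and the geometric decay of $\kappa$,

$$\sum_{t\ge t_N,\ t\notin\mathcal U}\mathbf P\big(k_2(t)\ge\tfrac34\log^8N\big)\le C\log^{-8}N.$$

So, with probability tending to one, none of the thresholds in this sum satisfies (2.1).

For $t\in\mathcal U$, (2.4) gives $\varepsilon(t)\asymp\kappa(t)^{-1/2}$, whence $\sum_{\mathcal U}\varepsilon(t)^2\le C\log^{-8}N$. By Lemma 6.3 (i) and Chebyshev's inequality, with probability tending to one,

$$\xi_t\le\log^{-2}N\quad\text{and}\quad|k_2(t)/\kappa(t)-1|\le1/2\qquad\text{for all }t\in\mathcal U.$$

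Put $z(t):=\kappa(t)^{-1/2}(Nt^{-\alpha})^{(1-\gamma_1)_+}$. On these events, a threshold $t\in\mathcal U$ satisfies (2.1) if $z(t)\le c\log^{-4}N$, and only if $z(t)\le C\log^{-4}N$.

The first threshold $t\ge t_N$ belongs to $\mathcal U$. For it, $z(t)\asymp t_N^{-\beta+(a+2\beta)(1-\gamma_1)_+}$, which is a negative power of $N$ by (5.4). Therefore, with probability tending to one,

$$\widetilde t\in\mathcal V:=\{t\in\mathcal U:z(t)\le C\log^{-4}N\}.$$

Since $\varepsilon(t)L(t)\le Cz(t)\log^2N$ on $\mathcal U$, (5.1) yields

$$\sum_{t\in\mathcal V}\mathbf E\|\widehat H_t-H\|\le C/\log N.$$

This proves consistency.

For any df $\widehat H$, the difference $|H(\widehat H^{\leftarrow}(p))-p|$ is at most $\|\widehat H-H\|$ plus the largest jump of $H$. That jump tends to zero by Lemma 6.1 (ii). This gives the second assertion of (i), and shows that the last assertion of (ii) follows from the first.

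*Part (ii).* Put $\beta:=|\tau_1|/\gamma_1$. The failure of (1.2) means that $\alpha>1$ and $a(\alpha-1)\ge\beta(2-\alpha)$. Let $F_*$ agree with $F_0$ on $[0,1]$ and have the decreasing tail

$$\overline F_*(x)=\tfrac12x^{-\alpha}(1+x^{-\beta}\log x),\qquad x\ge1.$$

With $c_1>0$ small, define for $j\ge1$

$$(u_j,N_j,\eta_j):=\begin{cases}\big(4^jy_0,\ u_j^{\alpha+a+2\beta},\ c_1u_j^{-\beta}\big),&\alpha\le2,\\ \big(y_0,\ 4^j,\ c_12^{-j}\big),&\alpha>2.\end{cases}$$

For $\theta\in\{0,1\}^{\mathbb N}$, let

$$d\mu_\theta:=\Big(1+\sum_j\theta_j\eta_j\mathbf 1_{(u_j,2u_j]}\Big)dF_*,$$

and let $F_\theta$ be this finite measure, normalized. The mass added above $x$ is $O(x^{-\alpha-\beta})$. Thus $\overline F_\theta(x)$ is a constant multiple of $x^{-\alpha}\{1+(1+o(1))x^{-\beta}\log x\}$, and every $F_\theta$ satisfies (2.2) with the given $\gamma_1,\tau_1$.

Consider the model with $\lambda\,dF=N_j\,d\mu_\theta$. Let $H_{j,\theta}$ be the df of $R$ in this model. Suppose that $\theta_j=0$, and let $\theta^j$ be obtained by changing this digit to 1. We have

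$$N_j\eta_j^2\,\overline G(u_j)\overline F_*(u_j)\le Cc_1^2.$$

By Lemma 6.4 (i), the laws of the data under $\theta$ and $\theta^j$ are within $1/2$ in total variation.

Passing from $\theta$ to $\theta^j$ adds to $R$ an independent sum $S_j$, whose law does not depend on $\theta$. Its terms exceed $u_j$, and their number is Poisson with mean of order $N_j\eta_ju_j^{-\alpha}\to\infty$. Hence, for some $c_2>0$, with probability tending to one,

$$S_j\ge cN_j\eta_ju_j^{1-\alpha}\ge c_2\,\omega_{N_j}. \tag{5.5}$$

For $\alpha>2$ the second inequality is immediate. For $\alpha\le2$ it follows from $a+\beta+1\ge(\alpha+a+2\beta)/\alpha$. This is exactly the failure of (1.2), and it is strict when $\alpha=2$.

By Lemma 6.1 (ii), for each fixed $\theta$, the df $H_{j,\theta}$, centred and rescaled by $\omega_{N_j}$, converges uniformly to a stable or normal df. The limits have a common type, and their scales lie in a compact subset of $(0,\infty)$. They are strictly increasing near their $p$-quantiles. So there is a $\delta>0$, independent of $\theta$, such that for each $\theta$ and all large $j$,

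$$H_{j,\theta}(x)\le p+\delta\quad\Longrightarrow\quad H_{j,\theta}(x-c_2\omega_{N_j})\le p-2\delta.$$

When $\theta_j=0$ and $j$ is large, (5.5) then gives $H_{j,\theta^j}(x)<p-\delta$. Thus no $x$ brings both df's within $\delta$ of $p$.

Let $\pi_j(\theta)$ be the probability, in model $(j,\theta)$, that $|H_{j,\theta}(Q)-p|>\delta$. We have shown that, for each $\theta$,

$$\pi_j(\theta)+\pi_j(\theta^j)\ge1/2\quad\text{for all large }j\text{ with }\theta_j=0.$$

Integrating over independent fair digits gives $\liminf_j\int\pi_j\,d\theta\ge1/4$. By Fatou's lemma applied to $1-\pi_j$, some $\theta$ has $\limsup_j\pi_j(\theta)\ge1/4$. Take $F=F_\theta$. $\square$

### 5.3. Proof of Theorem 2.2

*The selected threshold.* This paragraph holds for all $\alpha>0$. By (2.4), $\kappa(t)\ge ct_N^{2\beta}$ for large $t\le t_N$, and $\kappa(t)\le Ct_N^{2\beta}$ for $t\ge t_N$. For a large constant $D$, the threshold $t_*\in(t_N/(2D),t_N/D]$ therefore satisfies $\kappa(t_*)\ge2t_*^{2\beta}$. Moreover, the set of thresholds

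$$\mathcal T:=\{t\ge t_*:\kappa(t)\ge t^{2\beta}/2\}$$

lies in $[t_*,Dt_N]$. So $\mathcal T$ has boundedly many elements, and $\varepsilon(t)\le Ct_N^{-\beta}$ on $\mathcal T$. Chebyshev's inequality, applied at $t_*$ and at each larger threshold outside $\mathcal T$, gives

$$\mathbf P(\widehat t\notin\mathcal T)\le\sum_{t\ge t_*}2t^{-2\beta}\le Ct_N^{-2\beta}. \tag{5.6}$$

*Upper bound.* The risk never exceeds 1, so let $\alpha<2$. Since $\log(b/t_N)\asymp\log N$, we have $d_N\asymp t_N^{-\beta}L(t_N)$. Sum (5.1) over $\mathcal T$ and add (5.6).

*Lower bound.* It suffices to find two elements of $\Theta_N$ whose data laws are within $1/2$ in total variation, and for which the df's $H_0,H_1$ of $R$ satisfy $\|H_0-H_1\|\ge c\min(1,d_N)$. Indeed, every estimator then has risk at least $\|H_0-H_1\|/4$ at one of them. The first element is $(N,F_0)$. Write $t=t_N$.

Suppose first that $\alpha<2$. Put $\zeta:=c_1\min(t^{-\beta},1/\log N)$ with $c_1$ small. Keep $\lambda=N$, let $F_1=F_0$ up to $t$, and set

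$$\overline F_1(x):=\overline F_0(t)(x/t)^{\zeta-\alpha},\qquad x>t.$$

Take $c_F=t^{-\zeta}/2$ and $\alpha'=\alpha-\zeta$. The left side of (2.3) vanishes for $x>t$. For $x\le t$ it is at most

$$x^{-\alpha}\zeta\log(t/x)\le c_1\beta^{-1}x^{-\alpha-\beta}.$$

Hence $(N,F_1)\in\Theta_N$. The likelihood ratio above $t$ is $1+g=(1-\zeta/\alpha)(x/t)^\zeta$, so

$$N\int g^2\overline G\,dF_0\le CN\overline G(t)t^{-\alpha}\zeta^2\le Cc_1^2.$$

Thus Lemma 6.4 (i) applies.

Couple the models by replacing each claim $x>t$ of the first by

$$t(x/t)^{\alpha/(\alpha-\zeta)}\ge x+(\zeta/\alpha)\,x\log(x/t).$$

Missing claims stay missing. So $R$ increases by at least the sum $S$ of $(\zeta/\alpha)x\log(x/t)$ over the missing claims in $(t,b]$. We have

$$\mathbf ES\ge c\zeta N\int_t^bx^{-\alpha}\log(x/t)\,dx\ge c\zeta bL(t).$$

Each term of $S$ is at most $C\zeta b\log(b/t)\le C\,\mathbf ES$, so $\operatorname{Var}S\le C(\mathbf ES)^2$. The Paley–Zygmund inequality gives $\mathbf P(S\ge\mathbf ES/2)\ge c$. By Lemma 6.4 (ii), and because $L(t)\ge c\log N$,

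$$\|H_0-H_1\|\ge c\min(1,\zeta L(t))\ge c\min(1,d_N).$$

Suppose now that $\alpha\ge2$. We claim that $\Delta_N\ge c\omega_N$. For $\alpha>2$ this follows from $\sigma_N^2\ge cN$. For $\alpha=2$, (2.4) gives

$$\Delta_N^2\ge N\{\log t+1/\overline G(t)\}\ge cN\log N.$$

The alternative of Lemma 6.5 adds to $R$ an independent compound Poisson sum $S$ with $\mathbf ES\ge c\omega_N$. Its terms are at most $2t\le C\,\mathbf ES$. As above, $\|H_0-H_1\|\ge c$. $\square$

### 5.4. Proof of Proposition 2.1

Take $N=\lambda$. For each $\delta>0$,

$$\mathbf P(\max_iX_i>\delta b)\le\lambda\overline F(\delta b)\overline G(\delta b)\to0.$$

By Lemma 6.1 (ii), the df $H$, centred and rescaled by $b$, converges uniformly to a non-normal stable df $\Phi$.

A weak limit of infinitely divisible laws whose Lévy measures are carried by $[0,\delta_j]$, with $\delta_j\to0$, has zero Lévy measure. It therefore differs from $\Phi$. So there are $c,\delta>0$ such that every infinitely divisible df with Lévy measure carried by $[0,\delta]$ is at distance at least $2c$ from $\Phi$. Apply this to $\widehat H$, centred and rescaled in the same way as $H$. $\square$

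### 5.5. Proof of Theorem 3.1

*Upper bound.* By Lemma 6.1 (i), $R_s-\mathbf ER_s=O_{\mathbf P}(\omega_N)$ uniformly on $\Theta_N$. In view of (5.6), it remains to prove that $\int x^sd(\widehat\nu_t-\nu)=O_{\mathbf P}(\Delta_N)$ for each $t\in\mathcal T$.

The function $h(x):=x^{2s}/\overline G(x)$ is nondecreasing, and $\overline F(x)\le Cx^{-\alpha}$ on $[1,t]$. Two integrations by parts give

$$N\int_1^th\,dF\le CNh(t)t^{-\alpha}+CN\int_1^th(x)x^{-\alpha-1}dx.$$

The first term is at most $C(Nt^{s-\alpha}\varepsilon(t))^2\le C\Delta_N^2$. In the second term, the range $x\le t_N$ contributes at most $C\sigma_N^2$. The remaining range contributes at most a multiple of the first term, because $t\le Dt_N$. By Lemma 6.2, the error on $(1,t]$ is $O_{\mathbf P}(\Delta_N)$.

By Lemma 6.3 (i), $\xi_t=O_{\mathbf P}(t_N^{-\beta})$. On the event $\xi_t\le\min(1,(\alpha-s)/2)$, parts (ii) and (iii) of that lemma bound the error on $(t,\infty)$ by $C\xi_tNt^{s-\alpha}$. This is also $O_{\mathbf P}(\Delta_N)$.

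*Lower bound.* Let $K$ be a large constant, and suppose first that $\Delta_N>K\omega_N$. In the two models of Lemma 6.5, the means of $R_s$ differ by at least $c_3\Delta_N$. By Lemma 6.1 (i), we can choose $K$ so that in both models

$$\mathbf P(|R_s-\mathbf ER_s|<c_3\Delta_N/4)\ge19/20.$$

If $|\widetilde R-R_s|\le c_3\Delta_N/4$ held with probability above $4/5$ in both models, then selecting the mean nearer to $\widetilde R$ would give a test with both error probabilities below $1/4$. This contradicts the total variation bound.

Suppose now that $\Delta_N\le K\omega_N$, and use the model $(N,F_0)$ alone. By Lemma 6.1 (ii), if $c$ is small and $N$ is large, every interval of length $2c(K+1)\omega_N$ contains $R_s$ with probability at most $1/2$. Since $R_s$ is independent of $\widetilde R$, we get $\mathbf P(|\widetilde R-R_s|>c\ell_N)\ge1/2$. $\square$

**Concluding notes**

Theorem 2.1 (ii) concerns the probability of sufficiency given the data. It does not exclude reserves whose probability of sufficiency is correct on average over samples. For $\gamma_1<1$, Theorem 3.1 limits how close any such reserve can be to $R$, uniformly over the Hall class.

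The rule (2.1) covers the whole region (1.2) without knowing $\tau_1$, but the exact rates of Theorems 2.2 and 3.1 use $\beta$. We have not determined the cost of adapting these rates to an unknown $\beta$. The dyadic thresholds and the power of $\log n$ were chosen to keep the proofs short, and we make no claim about small samples.

Two other cases are not treated: a non-random number of claims, and truncation levels that approach the left endpoint of $F$.

## 6. Appendix

**Lemma 6.1.** *(i) For each $\delta>0$ there is a $K$ such that, uniformly on $\Theta_N$ for large $N$, $R_s$ lies in a non-random interval of length $K\omega_N$ with probability at least $1-\delta$. If $\alpha>s$, the interval can be centred at $\mathbf ER_s$.*

*(ii) If $F$ is fixed and $\overline F(x)\sim c_Fx^{-\alpha}$, then $R_s/\omega_\lambda$, suitably centred, has a nondegenerate limit law. The limit is $\alpha$-stable if $s=1$ and $\alpha<2$, and normal otherwise. Its scale is determined by $c_F$ if $s=1$ and $\alpha\le2$. Otherwise its variance is $\int x^{2s}G\,dF$.*

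*Proof.* For $D\ge1$, the probability that some claim exceeds $Db$ is at most $CD^{-\alpha/2}$. The sum over the other missing claims has variance at most $\lambda\int_1^{Db}x^{2s}dF\le C_D\omega_N^2$. If $\alpha>s$, the discarded part has mean at most $Cb^s\le C\omega_N$. Chebyshev's inequality now gives (i).

Part (ii) is the classical limit theorem for sums in a stable or normal domain of attraction (Feller, 1971, XVII.5). It applies because $R_s$ is the value at time $\lambda$ of a compound Poisson process, and $\int_x^\infty G\,dF\sim c_Fx^{-\alpha}$. $\square$

**Lemma 6.2.** *For every bounded measurable $\varphi:(1,t]\to\mathbb C$,*

$$\mathbf E\Big|\int_{(1,t]}\varphi\,d(\widehat\nu_t-\nu)\Big|\le C\Big(N\int_1^t\frac{|\varphi|^2}{\overline G}\,dF\Big)^{1/2}.$$

*Proof.* Fix $x$ and put $\mu:=\lambda F(1)\asymp N$. The weight at $x$ is $w=U/(1+V)$, where $U=m(1)-m(x)$ and $V=m(x)$ are independent Poisson variables with means $\mu G(x)$ and $\mu\overline G(x)$. We have

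$$\mathbf E(1+V)^{-1}\le(\mu\overline G)^{-1},\qquad \mathbf E(1+V)^{-2}\le2(\mu\overline G)^{-2}.$$

Hence $\mathbf Ew^2\le C/\overline G^2$ and $\mathbf E|\overline Gw-G|\le2$. Moreover,

$$\overline Gw-G=\frac{\overline GU-GV-G}{1+V},$$

and the numerator has second moment at most $\mu\overline G+1$. Using the Cauchy–Schwarz inequality when $\mu\overline G\ge1$, we obtain in all cases

$$\mathbf E|\overline Gw-G|\le2(\mu\overline G)^{-1/2}.$$

The recorded claims above 1 form a Poisson process $\Pi$ with intensity $\lambda\overline G\,dF$, independent of $w$. The integral in the lemma equals

$$\int_1^t\varphi w\,(d\Pi-\lambda\overline G\,dF)+\lambda\int_1^t\varphi\,(\overline Gw-G)\,dF.$$

The first term has second absolute moment at most $CN\int|\varphi|^2dF/\overline G$. The second has expected modulus at most $C\sqrt N\int|\varphi|\,\overline G^{-1/2}dF$. The Cauchy–Schwarz inequality completes the proof. $\square$

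**Lemma 6.3.** *Let $t\le b$ be a threshold and $\eta:=B^2t^{-\beta}$.*

*(i) $\mathbf E\min(1,\xi_t)^2\le C\varepsilon(t)^2$.*

*(ii) $|\nu(x,\infty)-\rho_t(x,\infty)|\le\eta\,\rho_t(x,\infty)$ for $x\ge t$.*

*(iii) If $\xi_t\le1$ and $|h|\le\eta$, the densities of $\widehat\nu_t$ and $(1+h)\rho_t$ at $x>t$ differ by at most*

$$C\xi_tM(x/t)^{\xi_t-\alpha'}x^{-1}\log(ex/t).$$

*Proof.* For (i), we may assume that $\varepsilon(t)$ is small. By (2.3),

$$\mathbf Ek_2=\overline G(t)M(2^{\alpha'}-1)(1+O(t^{-\beta})),\qquad \mathbf Ek_1=2^{\alpha'}\mathbf Ek_2\,(1+O(t^{-\beta})).$$

Also $\mathbf Em(t)=\overline G(t)\mathbf Em(1)$. These four Poisson counts have means at least $c\varepsilon(t)^{-2}$. So their largest relative deviation $Z$ satisfies $\mathbf EZ^2\le C\varepsilon(t)^2$. When $Z$ is below a small constant, the mean value theorem gives

$$|\widehat\alpha_t-\alpha'|+|\widehat M_t/M-1|\le C(Z+\varepsilon(t)).$$

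Finally, the Dvoretzky–Kiefer–Wolfowitz inequality, applied given $m(1)$, yields $\mathbf E\|\widehat G-G\|^2\le C/N\le C\varepsilon(t)^2$.

For (ii), write

$$\nu(x,\infty)=\lambda\Big\{G(x)\overline F(x)+\int_x^\infty\overline F\,dG\Big\}.$$

The same formula, with $\overline F(y)$ replaced by $c_Fy^{-\alpha'}$, gives $\rho_t(x,\infty)$. Now apply (2.3).

Part (iii) follows from the definitions and the inequality $|y^{-\widehat\alpha_t}-y^{-\alpha'}|\le\xi_ty^{\xi_t-\alpha'}\log y$ for $y\ge1$. $\square$

**Lemma 6.4.** *(i) Consider two models with the same $G$ and with claim intensities $d\Lambda$ and $(1+g)\,d\Lambda$. The total variation distance between the laws of the data is at most $(\int g^2\overline G\,d\Lambda)^{1/2}$.*

*(ii) Let $R\le R'$ be coupled totals from two models in $\Theta_N$, with df's $H$ and $H'$. If $\mathbf P(R'-R\ge d)\ge q>0$, then $\|H-H'\|\ge c_q\min(1,d/\omega_N)$.*

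*Proof.* The Hellinger affinity of the two observed Poisson processes is $e^{-I/2}$ (Reiss, 1993, Theorem 3.2.1), where

$$I=\int(\sqrt{1+g}-1)^2\,\overline G\,d\Lambda\le\int g^2\overline G\,d\Lambda.$$

The total variation distance is at most $(1-e^{-I})^{1/2}\le\sqrt I$. This proves (i).

For (ii), Lemma 6.1 provides an interval $[r,r+K\omega_N]$ that contains $R$ with probability at least $1-q/2$. Since $H(x)-H'(x)=\mathbf P(R\le x<R')$,

$$(K+1)\,\omega_N\|H-H'\|\ge\int_r^{r+(K+1)\omega_N}\mathbf P(R\le x<R')\,dx\ge\frac q2\min(d,\omega_N).\qquad\square$$

**Lemma 6.5.** *Let $\alpha>s$. There is a $c_3>0$ such that, for large $N$, $\Theta_N$ contains a model with claim intensity $N(1+g)\,dF_0$ and the following properties:*

- *$g\ge0$, and $g$ vanishes outside $(1,2t_N]$;*
- *its data law is within $1/2$ in total variation of that of $(N,F_0)$;*
- *its value of $\mathbf ER_s$ exceeds that of $(N,F_0)$ by at least $c_3\Delta_N$.*

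*Proof.* Write $t=t_N$ and, with $c_1$ small, put

$$g(x):=c_1\Big\{\frac{x^s}{\Delta_N\overline G(x)}\mathbf 1_{(1,t]}(x)+t^{-\beta}\mathbf 1_{(t,2t]}(x)\Big\}.$$

By (2.4), $t^{s+\beta}/\overline G(t)=Nt^{s-\alpha-\beta}\le\Delta_N$. Since $x^{s+\beta}/\overline G(x)$ increases, it follows that $g(x)\le2^\beta c_1x^{-\beta}$. Hence the model belongs to $\Theta_N$ after normalization, with $\alpha'=\alpha$. Next,

$$N\int g^2\overline G\,dF_0\le Cc_1^2(\sigma_N^2/\Delta_N^2+1)\le1/4,$$

so Lemma 6.4 (i) applies.

For large $N$, the range $(y_0,t]$ carries at least a fixed positive fraction of the integral defining $\sigma_N^2$, and $G\ge1/2$ there. The mean of $R_s$ therefore increases by

$$N\int x^sg\,G\,dF_0\ge c\big(\sigma_N^2/\Delta_N+Nt^{s-\alpha-\beta}\big)\ge c\,\Delta_N/2.\qquad\square$$
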